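\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Vm}{V_{\mathrm{mix}}}
\newcommand{\Vb}{V_{\mathrm{bar}}}
\newcommand{\tF}{\widetilde F}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}\ }

\title{A Short Proof of the Guarantees for Federated Disparity Audits\\ from Quantile Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
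Demographic parity is a property of a whole population, but the scores needed to check it are often held by separate silos. Charpentier, Fernandes Machado, C\^ot\'e and Hu (2026) give an ANOVA-style decomposition of global disparity, and show that a server can estimate the disparity and each term of the decomposition from counts and $k$ quantiles per silo and group. We give a short, self-contained proof of both results. Errors are measured by the area between two curves. This area is the same for cdfs and for quantile functions, so inverting a cdf costs nothing, and the estimation guarantee reduces to the triangle inequality and one Chernoff bound. The argument uses no densities, trimming, quadrature estimates or DKW inequality. It also proves more: for arbitrary bounded scores, $d$ silos, a set $\cS$ of groups and $n$ observations in total, the error is $O\bigl(1/k+\sqrt{(d|\cS|+\log(1/\delta))/n}\bigr)$ with probability $1-\delta$, however small the smallest silo is.
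\end{abstract}

\section{Introduction}\label{sec:intro}

A scoring system can look fair in every institution that uses it and still be unfair on the pooled population. An auditor must therefore combine information across silos, usually without seeing individual scores. \citet{cfch} propose a one-round protocol for this task: each silo sends a count and $k$ quantiles for each sensitive group, and the server estimates the Wasserstein variance $G_2$ of the pooled group laws.

Their main result has an algebraic part and a statistical part. The algebraic part is the decomposition $G_2=\Vm+\Vb+R$ with $|R|\le2\sqrt{\Vm\Vb}$ (their Theorem~5.1). The statistical part says that the protocol recovers these quantities up to a bias of order $1/k$ and a sampling error (their Proposition~4.3 and Corollary~4.5). This paper proves both parts from the definitions. The first already has a brief proof, which we shorten only slightly. Our main gain is in the second, whose original proof occupies their Appendices~C--F and is the only one we know of.

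\subsection{Motivation}

Two choices account for the length of that proof.

\runin{(i) Uniform norms.}
The protocol passes from cdfs to quantiles, back to cdfs, and again to quantiles. The original analysis follows each passage in supremum norm. One direction needs a lower bound on the density and a trimmed range of levels. The other needs an upper bound on the density and a count of the quantiles that fall in a short interval. In $L^1$, inversion is an isometry and these steps disappear. All the targets are integrals, so $L^1$ control is enough.

\runin{(ii) Separate treatment of each error.}
The original analysis uses a quadrature bound for the grid, the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality in each silo, and further concentration bounds for the weights. We read the server's sums as exact integrals of step functions, and bound all sampling errors by one random variable.

\runin{A minimal example.}
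Take Bernoulli laws with parameters $\theta\ne\theta'$. In supremum norm, their cdfs are at distance $|\theta-\theta'|$ and their quantile functions are at distance $1$. In $L^1$, both distances equal $|\theta-\theta'|$, the area of one rectangle.

\medskip
The tools we use are known. The area formula for $W_1$ is classical \citep{vallender,bobkov}, and $W_1$ has been used to control sampling errors in fair learning \citep{jiang,chzhen}. The $W_1$ error of midpoint quantiles is studied by \citet{xu} and \citet{bencheikh}; the latter express it by rounding the cdf, as we do. The rounding bound and the averaging inequality below also appear, in supremum norm, in \citet{cfch}. That pooling summaries need not increase their rank error is basic to mergeable summaries \citep{agarwal}. Our Chernoff bound adapts the usual proof of the Bretagnolle--Huber--Carol inequality for multinomial vectors \citep{vdvw}. Among recent works, \citet{vauthier} use the additivity of cdfs to federate sliced Wasserstein distances, and \citet{akbari} certify $W_2$ distances between sketches made of cell means; both concern other estimators. What we add is the way these tools are combined to analyze the whole protocol.

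\subsection{Contributions}
\begin{itemize}
\item \textbf{A short proof of the estimation guarantee.} One argument covers all outputs of the unmodified protocol (Theorem~\ref{thm:main}). Beyond basic measure theory, the only result we quote is Hoeffding's lemma.
\item \textbf{Weaker assumptions and a better rate.} Scores need only be bounded. The bound depends on the total sample size, and it implies the original rates (Corollary~\ref{cor:original}).
\item \textbf{The decomposition from one polynomial.} The identity and the remainder bound are read from the value at $1$ and the discriminant of a nonnegative quadratic (Theorem~\ref{thm:anova}).
\end{itemize}

\runin{Organization.}
Section~\ref{sec:setting} fixes notation, and Section~\ref{sec:grid} states the two facts about quantiles that we need. Section~\ref{sec:fed} treats the protocol and Section~\ref{sec:anova} the decomposition. Complete proofs are in Appendices~\ref{app:tech}--\ref{app:anova}.

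\section{Setting and population functionals}\label{sec:setting}

\subsection{Data model and notation}

The data are $n$ i.i.d.\ copies $(A_i,S_i,Z_i)$ of a triple $(A,S,Z)$: a silo $A\in[d]=\{1,\dots,d\}$, a group $S$ in a finite set $\cS$, and a real score $Z$ with $\EE Z^2<\infty$. A \emph{cell} is a pair $(j,s)\in[d]\times\cS$, and $m=d|\cS|$ is the number of cells. Put
\[
\alpha_s=\PP(S=s),\qquad \pi_{j|s}=\PP(A=j\mid S=s),\qquad \nu_{j,s}=\mathcal L(Z\mid A=j,S=s).
\]
Cell $(j,s)$ contains $n_{j,s}$ observations, with empirical law $\hat\nu_{j,s}$. With $n_s=\sum_jn_{j,s}$, the empirical weights are $\hat\alpha_s=n_s/n$ and $\hat\pi_{j|s}=n_{j,s}/n_s$. Laws and conditional weights attached to an empty or null cell or group may be chosen arbitrarily, since they are multiplied by zero.

A law $\nu$ has cdf $F_\nu$ and quantile function $Q_\nu(u)=\inf\{x:F_\nu(x)\ge u\}$ for $0<u<1$. By right-continuity of $F_\nu$,
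\begin{equation}\label{eq:inverse}
Q_\nu(u)\le x\iff u\le F_\nu(x).
\end{equation}
We write $F_{j,s}$ and $Q_{j,s}$ when $\nu=\nu_{j,s}$. For functions, $\|f\|=\int_0^1|f|$, and for vectors, $|a|_1=\sum_i|a_i|$.

\subsection{Disparity, heterogeneity and diagnostic terms}

Let $\nu_s^\times=\sum_j\pi_{j|s}\nu_{j,s}$ be the pooled law of group $s$. The targets are built from five kinds of curves:
\begin{equation}\label{eq:curves}
\begin{gathered}
F_s^\times=\sum_j\pi_{j|s}F_{j,s},\qquad Q_s^\ast=\sum_j\pi_{j|s}Q_{j,s},\qquad Q_s^\times=Q_{\nu_s^\times},\\
F^\times=\sum_s\alpha_sF_s^\times,\qquad Q^{\times\ast}=\sum_s\alpha_sQ_s^\times .
\end{gathered}
\end{equation}
For $p\in\{1,2\}$, the disparity $G_p$, the heterogeneity $H_p$ and the diagnostic terms are
\begin{equation}\label{eq:targets}
\begin{aligned}
G_2&=\sum_s\alpha_s\int_0^1(Q_s^\times-Q^{\times\ast})^2, &\quad
G_1&=\int_0^1\min_z\sum_s\alpha_s|Q_s^\times(u)-z|\,du,\\
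\Vm&=\sum_s\alpha_s\int_0^1(Q_s^\times-Q_s^\ast)^2, &
H_p&=\sum_s\alpha_s\int_\R|F_s^\times-F^\times|^p,\\
\Vb&=\sum_s\alpha_s\int_0^1(Q_s^\ast-Q^{\times\ast})^2, &
R&=2\sum_s\alpha_s\int_0^1(Q_s^\times-Q_s^\ast)(Q_s^\ast-Q^{\times\ast}).
\end{aligned}
\end{equation}
In transport notation, $Q_s^\ast$ and $Q^{\times\ast}$ are the quantile functions of the $W_2$ barycenters $\nu_s^\ast$ of $(\nu_{j,s})_j$ and $\nu^{\times\ast}$ of $(\nu_s^\times)_s$, and
\[
G_p=\min_\nu\sum_s\alpha_sW_p(\nu_s^\times,\nu)^p,\quad
\Vm=\sum_s\alpha_sW_2(\nu_s^\times,\nu_s^\ast)^2,\quad
\Vb=\sum_s\alpha_sW_2(\nu_s^\ast,\nu^{\times\ast})^2 .
\]
These are the definitions of \citet{cfch}. Their equivalence with \eqref{eq:targets} is classical, and Appendix~\ref{app:transport} includes a proof.

\section{Quantile-grid approximation in $L^1$}\label{sec:grid}

Fix $k\ge1$ and the levels $u_\ell=(\ell-\frac12)/k$, $\ell\in[k]$. The \emph{sketch} of a law $\nu$ is
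\[
T\nu=\frac1k\sum_{\ell=1}^k\delta_{Q_\nu(u_\ell)} .
\]
Its quantile function equals $Q_\nu(u_\ell)$ on the $\ell$-th interval of length $1/k$.

\begin{lemma}[Area and rounding]\label{lem:area}
For all laws $\mu,\nu$ on $[0,1]$,
\[
\|Q_\mu-Q_\nu\|=\|F_\mu-F_\nu\|
\qquad\text{and}\qquad
\|F_{T\nu}-F_\nu\|\le\frac1{2k}.
\]
\end{lemma}

The common value in the first identity is $W_1(\mu,\nu)$. Thus sketching moves any law on $[0,1]$ by at most $1/(2k)$ in $W_1$. In particular, this holds for empirical laws and for mixtures of sketches.

\section{Federated estimation from $k$ quantiles}\label{sec:fed}

\subsection{The protocol as sketching and averaging}\label{sec:protocol}

Cell $(j,s)$ sends its count and its $k$ empirical quantiles, that is, the law $\mu_{j,s}=T\hat\nu_{j,s}$. The server forms $\mu_s=\sum_j\hat\pi_{j|s}\mu_{j,s}$ and the curves
\begin{equation}\label{eq:server}
\begin{gathered}
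\tF_s^\times=\sum_j\hat\pi_{j|s}F_{\mu_{j,s}},\qquad \tQ_s^\ast=\sum_j\hat\pi_{j|s}Q_{\mu_{j,s}},\qquad \tQ_s^\times=Q_{T\mu_s},\\
\tF^\times=\sum_s\hat\alpha_s\tF_s^\times,\qquad \tQ^{\times\ast}=\sum_s\hat\alpha_s\tQ_s^\times .
\end{gathered}
\end{equation}
For each target $\Theta$, it outputs the value $\widehat\Theta$ obtained by putting $\hat\alpha$ and these curves into \eqref{eq:targets}.

This is exactly Algorithm~1 of \citet{cfch}. Inverting the mixture cdf on the grid produces $T\mu_s$. All quantile curves in \eqref{eq:server} are constant on the $k$ grid intervals, so their integrals are the Riemann sums of that algorithm.

\subsection{Stability and convergence}

In this section scores lie in $[0,1]$. For scores in an interval of length $L$, an affine change of variable multiplies the error bounds by $L$ for $G_1,H_1,H_2$, and by $L^2$ for $G_2,\Vm,\Vb,R$.

\begin{theorem}[Finite-sample guarantee]\label{thm:main}
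Assume $Z\in[0,1]$. Let $n,k\ge1$ and $\delta\in(0,1)$, and put
\[
r=\sqrt{\frac{2\bigl(m\log2+\log(1/\delta)\bigr)}{n}} .
\]
With probability at least $1-\delta$, simultaneously for all $\Theta\in\{G_1,G_2,H_1,H_2,\Vm,\Vb\}$,
\[
|\widehat\Theta-\Theta|\le5\Bigl(\frac1k+5r\Bigr),
\qquad\text{and}\qquad
|\widehat R-R|\le15\Bigl(\frac1k+5r\Bigr).
\]
\end{theorem}

The theorem follows from a deterministic bound, which holds whatever the silos send.

\begin{proposition}[Stability]\label{prop:stability}
Assume $Z\in[0,1]$. Apply \eqref{eq:server} to any probability vectors $\hat\alpha,\hat\pi_{\cdot|s}$ and any laws $\mu_{j,s}$ on $[0,1]$. Put
\[
e_s=\frac1{2k}+|\hat\pi_{\cdot|s}-\pi_{\cdot|s}|_1+\sum_j\hat\pi_{j|s}W_1(\mu_{j,s},\nu_{j,s}),
\qquad
e=|\hat\alpha-\alpha|_1+\sum_s\hat\alpha_se_s .
\]
Then $|\widehat\Theta-\Theta|\le5e$ for the six targets above, and $|\widehat R-R|\le15e$.
\end{proposition}

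\runin{Outline.}
The server only averages, inverts and sketches. In $L^1$, averaging adds the error in the weights, inverting adds nothing, and sketching adds $1/(2k)$. The targets are Lipschitz in the curves, which gives the proposition. One Chernoff bound then shows that $e\le1/k+5r$ with probability at least $1-\delta$. Appendix~\ref{app:fed} gives the details.

\begin{corollary}[The original guarantees]\label{cor:original}
Assume that the laws $\nu_s^\times$ have compact support, and let $n_{\min}=\min_{j,s}n_{j,s}$. With probability at least $1-\delta$, every output of the protocol has error at most
\[
C\Biggl(\frac1k+\sqrt{\frac{\log(2/\delta)}{n_{\min}}}\Biggr),
\]
where $C$ depends only on the length of an interval containing the scores. With exact quantiles and weights, the error is at most $C/k$. In particular, Proposition~4.3, Corollary~4.5 and the bias bounds of Proposition~3.1 in \citet{cfch} hold.
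\end{corollary}

\begin{corollary}[No dependence on the number of silos]\label{cor:pooled}
For $G_1,G_2,H_1,H_2$, Theorem~\ref{thm:main} holds with $|\cS|$ in place of $m$.
\end{corollary}

\begin{remark}[Trimmed quantile errors]
The original analysis includes a deterministic bound, Theorem~E.5, in terms of quantile errors at central levels only. That bound cannot hold as printed, because the estimator also uses the extreme levels. Appendix~\ref{app:trim} gives a counterexample and derives a corrected bound from Proposition~\ref{prop:stability}. The final guarantees are unaffected, by Corollary~\ref{cor:original}.
\end{remark}

\section{The ANOVA decomposition and its bounds}\label{sec:anova}

Here the scores need not be bounded. The next statement combines Theorem~5.1 and Proposition~5.2 of \citet{cfch}.

\begin{theorem}[ANOVA-style decomposition]\label{thm:anova}
If $\EE Z^2<\infty$, then
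\[
G_2=\Vm+\Vb+R,\qquad |R|\le2\sqrt{\Vm\Vb}.
\]
Hence $(\sqrt{\Vm}-\sqrt{\Vb})^2\le G_2\le(\sqrt{\Vm}+\sqrt{\Vb})^2$. The server's outputs satisfy the same relations.
\end{theorem}

\runin{Interpretation.}
Move the curve of each group along the line from $Q_s^\ast$, at $t=0$, to $Q_s^\times$, at $t=1$. The mean squared distance to $Q^{\times\ast}$ is then $\Vm t^2+Rt+\Vb$. The identity is the value of this polynomial at $t=1$, and the bound on $R$ says that the polynomial is never negative (Appendix~\ref{app:anova}).

\section{Discussion and conclusion}

The density assumptions in the original analysis serve to make inversion continuous in supremum norm. The audit does not need that continuity. Theorem~\ref{thm:main} therefore also covers binary decisions, scores with ties and laws with gaps in their support. For example, decile scores can be audited without jittering.

\runin{Limitations.}
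We have not optimized the constants, and they are too large for practical confidence intervals at moderate sample sizes. Like the original guarantees, the estimation bounds assume bounded scores. Our argument bypasses the uniform control of individual quantiles in Proposition~4.4 of \citet{cfch} and does not reprove it. We also do not treat their side results on fixed-$k$ limits, bin averages or linear interpolation.

\runin{Conclusion.}
The decomposition is a statement about one quadratic polynomial. Its recovery from quantile sketches follows from Fubini's theorem, rounding, the triangle inequality and Hoeffding's lemma.

\section*{Impact Statement}

This work extends the guarantees of an existing audit to discrete scores and small silos. It gives no privacy guarantee, and quantiles from a small cell may disclose individual scores. Because the targets weight groups by their size, an accurate global estimate does not imply an accurate picture of a rare group.

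\appendix

\section{Technical lemmas}\label{app:tech}

\subsection{Area and rounding}

\begin{proof}[Proof of Lemma~\ref{lem:area}]
By \eqref{eq:inverse},
\[
\bigl|\ind{Q_\mu(u)\le x}-\ind{Q_\nu(u)\le x}\bigr|=\bigl|\ind{u\le F_\mu(x)}-\ind{u\le F_\nu(x)}\bigr| .
\]
Integrate over $(0,1)^2$, first in $x$ on the left and first in $u$ on the right. This gives the identity. Again by \eqref{eq:inverse},
\[
F_{T\nu}(x)=\tfrac1k\#\{\ell:u_\ell\le F_\nu(x)\}=\tfrac1k\bigl\lfloor kF_\nu(x)+\tfrac12\bigr\rfloor,
\]
which is within $1/(2k)$ of $F_\nu(x)$.
\end{proof}

\subsection{Transport form of the targets}\label{app:transport}

This subsection only translates between the two notations of Section~\ref{sec:setting}. The argument is classical; see \citet[Theorems~2.9 and~2.11]{bobkov} for the resulting formulas.

By definition, $W_p(\mu,\nu)^p$ is the infimum of $\EE|\xi-\zeta|^p$ over couplings with $\xi\sim\mu$ and $\zeta\sim\nu$. For a coupling, put $h(x,y)=\PP(\xi\le x,\zeta>y)+\PP(\zeta\le x,\xi>y)$. Tonelli's theorem gives
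\[
\EE|\xi-\zeta|=\int_\R h(x,x)\,dx,\qquad \EE(\xi-\zeta)^2=2\iint_{x\le y}h(x,y)\,dx\,dy .
\]
We always have $h(x,y)\ge(F_\mu(x)-F_\nu(y))_++(F_\nu(x)-F_\mu(y))_+$. By \eqref{eq:inverse}, equality holds for the coupling $(Q_\mu(U),Q_\nu(U))$ with $U$ uniform on $(0,1)$. Hence $W_p(\mu,\nu)^p=\int_0^1|Q_\mu-Q_\nu|^p$ for $p\in\{1,2\}$.

A barycenter of laws $\nu_i$ with weights $a_i$ therefore minimizes $\int_0^1\sum_ia_i|Q_{\nu_i}-Q_\nu|^p$. The integrand is minimized by the weighted mean of the $Q_{\nu_i}(u)$ when $p=2$, uniquely, and by their smallest weighted median when $p=1$. Both are nondecreasing in $u$, so both agree almost everywhere with quantile functions. The transport definitions thus coincide with \eqref{eq:targets}.

\section{Proofs for Section~\ref{sec:fed}}\label{app:fed}

\subsection{Deterministic stability}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
For probability vectors $a,\hat a$ and numbers $y_i,\hat y_i\in[0,1]$, the triangle inequality gives
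\begin{equation}\label{eq:average}
\Bigl|\sum_i\hat a_i\hat y_i-\sum_ia_iy_i\Bigr|\le\sum_i\hat a_i|\hat y_i-y_i|+|\hat a-a|_1 .
\end{equation}
All our curves take values in $[0,1]$, so we may apply \eqref{eq:average} pointwise and integrate.

\runin{Step 1: the curves.}
By Lemma~\ref{lem:area}, the cdf and the quantile function of $\mu_{j,s}$ have the same $L^1$ error, namely $W_1(\mu_{j,s},\nu_{j,s})$. Applying \eqref{eq:average} across silos gives
\[
\|\tF_s^\times-F_s^\times\|\le e_s-\frac1{2k},\qquad \|\tQ_s^\ast-Q_s^\ast\|\le e_s-\frac1{2k}.
\]
Since $\tF_s^\times=F_{\mu_s}$, the same lemma gives
\[
\|\tQ_s^\times-Q_s^\times\|=\|F_{T\mu_s}-F_s^\times\|\le\frac1{2k}+\|\tF_s^\times-F_s^\times\|\le e_s .
\]
Applying \eqref{eq:average} across groups gives $\|\tF^\times-F^\times\|\le e$ and $\|\tQ^{\times\ast}-Q^{\times\ast}\|\le e$. Regard these last two curves as families that are constant in $s$. Then each of the five families $(f_s)$ in \eqref{eq:curves} satisfies $\sum_s\hat\alpha_s\|\tilde f_s-f_s\|\le e$.

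\runin{Step 2: the targets.}
Each of $G_2,H_1,H_2,\Vm,\Vb$ has the form $\Theta=\sum_s\alpha_s\int_0^1|f_s-g_s|^p$ for two such families and some $p\in\{1,2\}$. (All the cdfs agree outside $[0,1]$.) The map $t\mapsto|t|^p$ is $2$-Lipschitz from $[-1,1]$ to $[0,1]$, so \eqref{eq:average} gives
\[
|\widehat\Theta-\Theta|\le2\sum_s\hat\alpha_s\bigl(\|\tilde f_s-f_s\|+\|\tilde g_s-g_s\|\bigr)+|\hat\alpha-\alpha|_1\le5e .
\]
In $G_1$ and $\widehat G_1$, the minimum may be taken over $z\in[0,1]$. By \eqref{eq:average}, the two objectives differ by at most $\sum_s\hat\alpha_s|\tQ_s^\times(u)-Q_s^\times(u)|+|\hat\alpha-\alpha|_1$ for every such $z$, and so do their minima. Integrating gives $|\widehat G_1-G_1|\le e$.

Finally, $R=G_2-\Vm-\Vb$ holds for the targets and for the outputs, by \eqref{eq:quadratic} below. Hence $|\widehat R-R|\le15e$.
\end{proof}

\subsection{Sampling error}

We use Hoeffding's lemma \citep{hoeffding}: if a random variable $\xi$ takes values in $[-1,1]$, then $\EE\exp(t(\xi-\EE\xi))\le\exp(t^2/2)$ for all real $t$.

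\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:stability}, it suffices to show that $e\le1/k+5r$ with probability at least $1-\delta$.

\runin{Step 1: one random variable controls $e$.}
For a cell $c=(j,s)$, let $w_c=\alpha_s\pi_{j|s}$ and $\hat w_c=\hat\alpha_s\hat\pi_{j|s}=n_c/n$, and let $\widehat F_c$ be the cdf of $\hat\nu_c$. Define
\[
\Delta(x)=\sum_c\bigl|\hat w_c\widehat F_c(x)-w_cF_c(x)\bigr| .
\]
Then $|\hat\alpha-\alpha|_1\le|\hat w-w|_1=\Delta(1)$. The identities
\[
\hat\alpha_s(\hat\pi_{j|s}-\pi_{j|s})=(\hat w_c-w_c)-(\hat\alpha_s-\alpha_s)\pi_{j|s},
\qquad
\hat w_c(\widehat F_c-F_c)=(\hat w_c\widehat F_c-w_cF_c)-(\hat w_c-w_c)F_c
\]
give, after summing absolute values over the cells,
\[
\sum_s\hat\alpha_s|\hat\pi_{\cdot|s}-\pi_{\cdot|s}|_1\le2\Delta(1),
\qquad
\sum_c\hat w_cW_1(\hat\nu_c,\nu_c)\le\|\Delta\|+\Delta(1).
\]
By Lemma~\ref{lem:area}, $W_1(\mu_c,\hat\nu_c)\le1/(2k)$. Therefore
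\[
e\le\frac1k+\|\Delta\|+4\Delta(1)=\frac1k+5\int\Delta\,d\lambda,
\]
where $\lambda$ is the probability measure with mass $1/5$ spread uniformly on $[0,1]$ and mass $4/5$ at the point $1$.

\runin{Step 2: a Chernoff bound.}
Fix $x$. For signs $\sigma\in\{-1,1\}^m$ indexed by the cells, the variables $\xi_i^\sigma=\sigma_{(A_i,S_i)}\ind{Z_i\le x}$ are i.i.d.\ with values in $[-1,1]$, and
\[
n\Delta(x)=\max_\sigma\sum_{i=1}^n\bigl(\xi_i^\sigma-\EE\xi_i^\sigma\bigr).
\]
Bounding a maximum of exponentials by their sum and using Hoeffding's lemma, we get $\EE\exp(nr\Delta(x))\le2^m\exp(nr^2/2)$. Markov's inequality, Jensen's inequality for $\lambda$ and Tonelli's theorem now give
\[
\PP\Bigl(\int\Delta\,d\lambda>r\Bigr)\le\exp(-nr^2)\int\EE\exp\bigl(nr\Delta(x)\bigr)\,\lambda(dx)\le2^m\exp(-nr^2/2)=\delta .\qedhere
\]
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
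Rescale the scores to $[0,1]$. Since $n\ge m\,n_{\min}$, we have $r^2\le2\log(2/\delta)/n_{\min}$, which proves the first bound. With exact weights and $\mu_{j,s}=T\nu_{j,s}$, we have $e\le1/k$, which proves the second.

It remains to compare with the statements of \citet{cfch}. Their Proposition~3.1 bounds the bias of the centralized approximations of $G_p$ and $H_p$, computed from the laws $T\nu_s^\times$. This is our second bound with $d=1$, since $T(T\nu)=T\nu$. Their Proposition~4.3 asserts consistency at rate $O_\PP(1/k+\sqrt{\log k/n_{\min}})$ as $k,n_{\min}\to\infty$, which follows from our first bound. Their Corollary~4.5 bounds the errors in $G_2,\Vm,\Vb,R$ by a constant times
\[
\omega(1/k)+\sqrt{\log\bigl((k+1)d|\cS|/\delta\bigr)/n_{\min}},
\]
where $\omega$ is the modulus of continuity of the quantile functions. This also follows from our first bound. Indeed $(k+1)d|\cS|\ge2$, and telescoping gives $\omega(1/k)\ge(\sup Q-\inf Q)/k$, where the numerator is a positive constant for any law with a density.
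\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pooled}]
These four targets and their estimates are those of a single silo with laws $\nu_s^\times$ and messages $\mu_s$. The empirical laws of that silo are $\hat\nu_s=\sum_j\hat\pi_{j|s}\hat\nu_{j,s}$, and averaging the cdfs gives $W_1(\mu_s,\hat\nu_s)\le1/(2k)$. This is the only property of the messages used in the proof of Theorem~\ref{thm:main}, so that proof applies with $d=1$.
\end{proof}

\section{Proof for Section~\ref{sec:anova}}\label{app:anova}

\begin{proof}[Proof of Theorem~\ref{thm:anova}]
The quantile curves are square integrable because $\EE Z^2<\infty$. By \eqref{eq:targets}, for all real $t$,
\begin{equation}\label{eq:quadratic}
\sum_s\alpha_s\int_0^1\bigl(t(Q_s^\times-Q_s^\ast)+Q_s^\ast-Q^{\times\ast}\bigr)^2=\Vm t^2+Rt+\Vb .
\end{equation}
At $t=1$ the left side is $G_2$. It is never negative, so $R^2\le4\Vm\Vb$. The same computation applies to $\hat\alpha$ and the curves \eqref{eq:server}.
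\end{proof}

This is the expansion used by \citet{cfch}, with the textbook discriminant argument replacing their two applications of the Cauchy--Schwarz inequality.

\section{Additional remark on trimmed quantile errors}\label{app:trim}

Fix $\varepsilon\in(0,1/2)$. Let $\eta_Q$ be the largest error in a transmitted quantile with index $\lceil\varepsilon k\rceil\le\ell\le\lfloor(1-\varepsilon)k\rfloor$. Put $\eta_\pi=\max_s|\hat\pi_{\cdot|s}-\pi_{\cdot|s}|_1$ and $\eta_\alpha=|\hat\alpha-\alpha|_1$. Theorem~E.5 of \citet{cfch} states the deterministic bound
\[
|\widehat G_2-G_2|\le C_\varepsilon\bigl(\omega(1/k)+\eta_Q+\eta_\pi+\eta_\alpha\bigr).
\]

\runin{A counterexample.}
Take one silo and two equally likely groups with uniform scores on $[0,1]$, so that $G_2=0$. Give each group the $k$ observations $u_1,\dots,u_k$. In one group, move those with $\ell>\lfloor(1-\varepsilon)k\rfloor$ to the point $1$. Then $\eta_Q=\eta_\pi=\eta_\alpha=0$, and the right side tends to $0$ as $k\to\infty$. However,
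\[
\widehat G_2=\frac1{4k}\sum_{\ell>\lfloor(1-\varepsilon)k\rfloor}(1-u_\ell)^2\longrightarrow\frac{\varepsilon^3}{12}>0 .
\]

\runin{A corrected bound.}
Let the scores lie in $[0,1]$, and let $\eta$ be the largest quantile error over all cells and all $\ell\in[k]$. Then $W_1(\mu_{j,s},T\nu_{j,s})\le\eta$, so Lemma~\ref{lem:area} and Proposition~\ref{prop:stability} give
\[
|\widehat G_2-G_2|\le5\bigl(1/k+\eta+\eta_\pi+\eta_\alpha\bigr)
\]
with no assumption on densities. The same bound holds for $\Vm$ and $\Vb$, and three times this bound holds for $R$.

\end{document}
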